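# Coordination-Free Online Optimization: Concurrency, Quorums, and Nearly Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-agent online convex optimization when each action may depend only on its own causal past. Existing guarantees for this setting are stated in terms of delays, and they become vacuous if the network splits in two. We show that delays can be replaced by *concurrency*: the largest number $w$ of actions none of which uses the feedback of another. Assuming only that feedback is delivered in causal order, we construct a deterministic policy with regret $(2w)^{O(\log(1/\varepsilon))}T^{1/2+\varepsilon}$, simultaneously for all $\varepsilon\in(0,1/2]$. It uses no clock, no agent identities, and no knowledge of $w$ or $T$. Conversely, every coordination-free policy suffers regret $\Omega(\min\{w\sqrt T,T\})$, even with a global clock. The number of rounds needed to learn without coordination is therefore polynomial in the concurrency, however large the delays are.

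## 1. Introduction

In a distributed learning system, decisions are made by many agents, each holding only part of the feedback generated so far. Agents may join by copying the state of others, leave after a single action, or lose contact for long periods. An agent knows what it has received, but not what it is missing or who has heard from it.

Hsieh, Iutzeler, Malick, and Mertikopoulos (2022) modeled such systems by a *dependency graph*, which records the feedback available to each action. They showed that delayed dual averaging achieves low regret without coordination, as long as little feedback is missing.

Missing feedback, however, does not by itself make learning hard. Two agents that never communicate miss half of the feedback, yet each can learn alone. More generally, suppose that at most $w$ actions are ever mutually unaware of each other. A planner who knows the graph can then divide the rounds into $w$ undelayed problems and obtain regret $O(\sqrt{wT})$. This paper asks whether bounded concurrency still suffices when there is no planner. To our knowledge, no sublinear bound of this kind was known, even for $w=2$.

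**Contributions in the context of related work.** Our main result concerns **concurrency**. Theorem 1 gives a coordination-free policy whose regret is polynomial in $w$ and nearly square-root in $T$. Earlier guarantees depend on the delays (Hsieh et al., 2022; Bao et al., 2025) or require the graph in advance (Gatmiry and Schneider, 2024). Theorem 2 shows that a polynomial dependence on $w$ is necessary, with a larger exponent than the planner's.

The construction has two ingredients. The first is a local use of **quorums** (Section 3), which lets agents divide the rounds into blocks of smaller concurrency without agreeing on anything. The second is **defensive forecasting**, in the sense of Vovk et al. (2005). From learners for smaller concurrency we build a bettor that would profit from large regret, and we then play so that it cannot profit (Section 4). The main technical point is that multiplying the concurrency by $3/2$ costs a factor that depends on neither $w$ nor $T$.

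## 2. A Framework for Coordination-Free Online Optimization

### 2.1 Problem Setup

At each round $t=1,\dots,T$, an agent plays a point $x_t$ in a closed convex set $\mathcal X\subseteq\mathbb R^d$ and incurs a convex loss $f_t(x_t)$. The round generates a subgradient $g_t\in\partial f_t(x_t)$ of Euclidean norm at most $G$. The regret is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
The feedback available at round $t$ is indexed by a set $\mathcal S_t\subseteq\{1,\dots,t-1\}$. There is no limit on the number of agents, and every round may belong to a new one.

**Assumption 1 (Causal delivery).** If $s\in\mathcal S_t$, then $\mathcal S_s\subseteq\mathcal S_t$.

This is implied by Assumption 2 of Hsieh et al. (2022), under which they analyze their adaptive method, and we impose it throughout. It turns the dependency graph into a partial order, with $s\prec t$ if and only if $s\in\mathcal S_t$. We write ${\downarrow}t=\{s:s\preceq t\}$.

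**The information model.** The *view* of round $t$ consists of the unlabeled partial order on ${\downarrow}t$ and the gradients $g_s$ for $s\prec t$. It is available if each gradient travels with references to those used to compute it. A policy is *coordination-free* if $x_t$ is a function of the view.

**Quantifying concurrency.** The *width* $\mathrm{wd}(U)$ of a set of rounds is the size of its largest antichain. By Dilworth's theorem, it is also the least number of chains that partition $U$. The *concurrency* $w$ is the width of the set of all rounds.

If no round misses more than $\nu$ earlier gradients, then $w\le\nu+1$. There is no converse: two isolated agents acting alternately have $w=2$ and $\nu\approx T/2$.

### 2.2 Main Challenges: Silent Forks and Unheard Agents

An agent cannot tell whether others are acting on the same information. If each continues the learner of some predecessor, then learners are duplicated at forks and abandoned at merges. This can happen $\Theta(T)$ times with $w=2$.

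> **Challenge I.** Learn without a consistent assignment of rounds to chains.

Using all available gradients does not work either. On $\mathcal X=[-1,1]$, consider four chains of $N$ rounds each, with linear losses. One chain is a speaker with gradients $-1$, and three are listeners with gradients $+1$. The $j$-th round of a listener sees its own past and the first $j-1$ rounds of the speaker.

Delayed dual averaging plays $\Pi_{\mathcal X}(-\eta_t\sum_{s\in\mathcal S_t}g_s)$, which is $0$ for every listener, whatever the learning rates. Its total loss is at least $-N$, while $u=-1$ has loss $-2N$. Its regret is thus at least $T/4$, although $w=4$.

> **Challenge II.** Handle agents that keep receiving feedback while their own goes unheard.

### 2.3 Main Results

Throughout, $\log$ denotes the base-2 logarithm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Given $\mathcal X$, $G$, a point $x_0$, and a radius $R$, there is a deterministic coordination-free policy such that, for every horizon $T$, dependency graph, and loss sequence,*
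$$\mathrm{Reg}_T(u)\le RG\,(2w)^{C\log(1/\varepsilon)}\,T^{1/2+\varepsilon}$$
*for all $\varepsilon\in(0,1/2]$ and all $u\in\mathcal X$ with $\|u-x_0\|\le R$.*

The bound is dimension-free. It holds for every realization, so the graph and the losses may be chosen adaptively. It has three immediate consequences:

- For constant $w$, taking $\varepsilon=1/\log T$ gives regret $\sqrt T\,\mathrm{polylog}(T)$.
- For $w=T^{o(1)}$, the regret is $T^{1/2+o(1)}$.
- For an absolute constant $c>0$, the regret is sublinear whenever $w\le T^c$.

The last statement cannot be extended to $c=1/2$.

**Theorem 2.** *Let $\mathcal X=[-1,1]$, $G=1$, $w\ge3$, and $T\ge6$. Consider any coordination-free policy, even one that also uses $w$, $T$, shared randomness, and the time indices of all rounds in its view. For some dependency graph of concurrency at most $w$ and some linear losses,*
$$\mathbb E\max_{u\in\mathcal X}\mathrm{Reg}_T(u)\ge\tfrac1{25}\min\{w\sqrt T,\;T\}.$$

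We prove Theorem 1 in Sections 3–5 and Theorem 2 in Section 6.

## 3. Quorum Epochs and Local Decompositions

In this section we develop the combinatorial tools. All posets are finite, and subsets carry the induced order. For values $h=(h_t)$, we write $h(U)=\sum_{t\in U}h_t$.

A construction is *local* if what it assigns to $t$ depends only on the order on ${\downarrow}t$ and on the values at strict predecessors of $t$. Running a local construction on a down-set gives the restriction of its output on the whole poset.

### 3.1 Slices

Write $[s,t]_Q=\{r\in Q:s\preceq r\preceq t\}$. A set $U\subseteq Q$ is a *slice* of $Q$ if $[s,t]_Q\subseteq U$ for all $s,t\in U$. Equivalently, $U$ is the difference of two nested down-sets. A slice is *capped* if it has a greatest element.

We use three elementary facts. A slice of a slice is a slice. The level sets of an order-preserving map are slices. If $U$ is a slice of $Q$ and $X\subseteq Q$, then $U\cap X$ is a slice of $X$.

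A capped slice lies within a single view. The next lemma, proved in Appendix A, lets us pass from capped slices to general ones at a constant cost.

**Lemma 3.** *Every poset $U$ can be partitioned into capped slices $U_1,U_2,\dots$ such that $\sum_\alpha\mathrm{wd}(U_\alpha)^2\le72\,\mathrm{wd}(U)^2$.*

### 3.2 Epochs and Backlogs

Given a poset and a real threshold $q\ge1$, define $e(t)$ recursively. Let $j$ be the largest value of $e$ among the strict predecessors of $t$, with $j=1$ if there are none. Set $e(t)=j+1$ if $\{s\prec t:e(s)=j\}$ has width greater than $q$, and $e(t)=j$ otherwise.

The map $e$ is local and order-preserving. Its level sets $E_j$, called *epochs*, satisfy
$$\mathrm{wd}(E_{e(t)}\cap{\downarrow}t)\le q,\qquad \mathrm{wd}(E_j\cap{\downarrow}t)>q\quad\text{for }1\le j<e(t).\tag{1}$$
The first property follows from the definition. For the second, consider a minimal $t'\preceq t$ with $e(t')>j$.

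An unheard agent can spread its rounds over many epochs. The following procedure sets such rounds aside and recomputes epochs among them.

Fix a real $k\ge1$ and write $\omega(U)=\mathrm{wd}(U)/k$. Let $n$ be a power of two, and let $\delta\in(0,1]$ satisfy $\delta^2k\ge1$. Let $Q$ have width at most $k$, with $|Q\cap{\downarrow}t|\le n$ for all $t\in Q$. The *backlog* of $t\in Q$ is
$$\mathcal N(t)=\{s\in Q:\ s\preceq t,\ \omega([s,t]_Q)\le\delta^2\}.$$
It consists of the rounds that, as far as $t$ can tell, have not yet spread widely.

> **Procedure $\mathrm{Split}(Q,n,\delta)$.** Set $Q_1=Q$. For $m=1,2,4,\dots,n$:
>
> 1. Compute the epoch map $e$ and the epochs $E_j^m$ of $Q_m$, with threshold $\delta k$.
> 2. Let the *class* $F_m$ consist of the elements $t\in Q_m$ that satisfy both
> $$\text{(a)}\ \ |E^m_{e(t)}\cap{\downarrow}t|\le m,\qquad\text{(b)}\ \ \sum_j\omega(\mathcal N(t)\cap E_j^m)\le25.$$
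> 3. Call $X_j^m=F_m\cap E_j^m$ the *blocks* of $F_m$, and set $Q_{2m}=Q_m\setminus F_m$.

The procedure is local. If $t$ lies in a block $X$ of $F_m$, then (1) and (a) give
$$\mathrm{wd}(X\cap{\downarrow}t)\le\delta k,\qquad|X\cap{\downarrow}t|\le m.\tag{2}$$

**Proposition 4.** *For each $m\le n$, the poset $Q_m$ has at most $25n/m$ epochs. The classes $F_m$ partition $Q$.*

**Proof.** Fix a partition of $Q$ into at most $k$ chains, and let $J_m$ be the number of epochs of $Q_m$. By (1), $J_1\le n$. Suppose that $J_m\le25n/m$ and that $Q_{2m}$ is nonempty. Let $e$ and $e'$ be the epoch maps of $Q_m$ and $Q_{2m}$.

We claim that if $e'(t)=j+3$ with $j\ge1$, then some $s\prec t$ in $Q_{2m}$ satisfies
$$e'(s)=j,\qquad e(s)<e(t),\qquad\omega([s,t]_Q)>\delta^2.$$

By (1) for $Q_{2m}$, the element $t$ lies above an antichain of more than $\delta k$ elements with $e'=j+2$. By (1) for $Q_m$, one of them, say $t'$, has $e(t')<e(t)$. In turn, $t'$ lies above an antichain $A$ of more than $\delta k$ elements with $e'=j+1$.

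Each member of $A$ has predecessors with $e'=j$ on more than $\delta k$ of the fixed chains. By averaging, one chain contains such a predecessor for more than $\delta^2k$ members of $A$. The lowest element $s$ with $e'(s)=j$ on this chain lies below all those members, which proves the claim.

Let $p=\lfloor(J_{2m}-1)/3\rfloor$. Iterating the claim gives $t_0\prec\dots\prec t_p$ in $Q_{2m}$, lying in distinct epochs of $Q_m$, with $\omega([t_{\alpha-1},t_\alpha]_Q)>\delta^2$. Each of $t_1,\dots,t_p$ fails (a) or (b) at stage $m$.

Those that fail (a) yield disjoint subsets of $Q\cap{\downarrow}t_p$ of size greater than $m$. There are therefore at most $n/m$ of them.

For (b), note that $\mathcal N(t_\alpha)\subseteq{\downarrow}t_\alpha\setminus{\downarrow}t_{\alpha-1}$, because $s\preceq t_{\alpha-1}$ implies $[s,t_\alpha]_Q\supseteq[t_{\alpha-1},t_\alpha]_Q$. As a chain passes through the sets $\mathcal N(t_\alpha)\cap E^m_j$, both $\alpha$ and $j$ are non-decreasing. It thus meets at most $p+J_m$ of these sets, and so
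$$\sum_{\alpha=1}^p\sum_j\omega(\mathcal N(t_\alpha)\cap E^m_j)\le p+J_m.$$
Hence at most $(p+J_m)/25$ of the $t_\alpha$ fail (b).

Together these counts give $p\le2n/m+p/25$, and therefore $J_{2m}\le3p+3\le25n/(2m)$. Finally, at $m=n$, condition (a) always holds, and so does (b) because $J_n\le25$. ∎

Call a slice $Y$ of $F_m$ *narrow* if $Y\cap{\downarrow}t\subseteq\mathcal N(t)$ for all $t\in Y$.

**Proposition 5.** *The following hold for each class $F_m$.*

1. *A narrow slice $Y$ can be partitioned into sets $Z$, each a slice of a block of $F_m$, with $\sum_Z\omega(Z)^3\le1800\,\omega(Y)^2$.*
2. *If $U$ is a slice of $Q$ with $\omega(U)\le\delta^2$, then $U\cap F_m$ is narrow.*
3. *If $\delta=2/3$ and $t\in X^m_j$, then $(X^m_1\cup\dots\cup X^m_{j-2})\setminus{\downarrow}t$ is narrow.*

**Proof.** For part 1, divide $Y$ into capped slices $Y_\alpha$ by Lemma 3, and intersect each with the blocks. Each $Y_\alpha$ lies in the backlog of its greatest element. Condition (b) thus gives $\sum_j\omega(Y_\alpha\cap X_j^m)^3\le25\,\omega(Y_\alpha)^2$, and we sum over $\alpha$.

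Part 2 holds because $[s,t]_Q\subseteq U$ for $s,t\in U$.

The set in part 3 is a slice of $F_m$. Suppose it contains $s\preceq s'$ such that $[s,s']_Q$ has an antichain $A$ of size greater than $4k/9$. By (1), there is an antichain $A'\subseteq E^m_{j-1}\cap{\downarrow}t$ of size greater than $2k/3$. No member of $A'$ is below or equal to a member of $A$, since $e(s')\le j-2$. As $|A|+|A'|>k$, some member of $A$ lies below a member of $A'$. Then $s\prec t$, a contradiction. ∎

## 4. Learning in One Dimension by Defensive Forecasting

We now prove the central result, a scalar guarantee that holds on every slice and improves as the slice gets thinner. Fix $\varepsilon\in(0,1/2]$, and put
$$\gamma=\tfrac12+\varepsilon,\qquad\theta=\tfrac23,\qquad k_\ell=\theta^{-\ell}.$$

**Theorem 6.** *There is an absolute constant $C_*$ such that the following holds with $\Lambda=C_*\varepsilon^{-4}$. For every integer $\ell\ge0$ and power of two $n$, there is a local rule $\mathcal A_{\ell,n}$ with outputs $a_t\in[-1,1]$ such that*
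$$|g(U)|-\sum_{t\in U}a_tg_t\le\Lambda^{\ell+1}n^\gamma\left(\frac{\mathrm{wd}(U)}{k_\ell}\right)^2\tag{3}$$
*for every poset $P$ with $\mathrm{wd}(P)\le k_\ell$ and $|P|\le n$, every $g\in[-1,1]^P$, and every slice $U$ of $P$.*

We argue by induction on $\ell$ and assume $C_*\ge4\theta^{-26}$. In this section, $C$ denotes absolute constants that **do not depend on $C_*$**.

For $\ell\le1$, the poset is a chain and its slices are intervals. Projected gradient ascent on $[-1,1]$ with step $2/\sqrt n$ has regret at most $2\sqrt n$ on every interval (Zinkevich, 2003), which gives (3).

From now on, $\ell\ge2$, $k=k_\ell$, and the theorem holds for smaller indices. For powers of two $m\le n$, let
$$L_m=1+\log(n/m),\qquad\sigma_m=m^\gamma L_m^2.$$
Since $\sigma_{m/2^j}\le2^{-j/2}(1+j)^2\sigma_m$, we have
$$\sum_{m'\le m}\sigma_{m'}\le C\sigma_m.\tag{4}$$

### 4.1 A Local Bettor

The bettor faces values $h\in[-1,1]^P$, chooses $z_t\in\mathbb R$ locally, and earns $z_th_t$. Its parameters are
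$$B_m=C_1\Lambda^\ell\sigma_m,\qquad\Delta_m=6000B_m,\qquad\eta_m=\frac{m}{nL_m^2\Delta_m^2}.$$
Here $C_1$ is the absolute constant from Lemma 7 below, whose proof does not use the values of these parameters.

**Cells.** Run $\mathrm{Split}(P,n,\theta)$. From now on, $F_m$ and $X_j^m$ denote its classes and blocks. For $t\in X_j^m$, set
$$v_t=h\big((X_1^m\cup\dots\cup X_{j-1}^m)\cap{\downarrow}t\big),\qquad\kappa_t=\lfloor v_t/\Delta_m\rfloor.$$
Define a family of *cells*, each with a level and a scale, as follows.

- Divide each block $X_j^m$ into three sets according to $\kappa_t\bmod3$. These are cells of level $1$ and scale $m$.
- For each cell $X$ of level $i$ and scale $m$, and each integer $i'$ with $i<i'\le\ell/2$, run $\mathrm{Split}(X,m,\theta^{i'})$ with the same $k$. The blocks of its class $m'$ are cells of level $i'$ and scale $m'$.

These calls are valid by (2) and because $\theta^{2i'}k\ge1$. Membership in a cell is local.

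A cell of level $i$ and scale $m$ is specified by three choices. There are at most $2^i$ increasing sequences of levels and, for each, at most $2^in/m$ non-increasing sequences of scales. By Proposition 4, there are then at most $3\cdot25^in/m$ choices of a residue and block indices. So there are at most $300^i(n/m)^2$ such cells, and the weights
$$\pi_X=2^{-10i}(m/n)^3$$
satisfy $\sum_X\pi_X\le1$.

**Learners within cells.** Let $X$ have level $i$ and scale $m$. For $t\in X$, let $a_t^X$ be the output of $\mathcal A_{\ell-i,m}$ at $t$ on the poset $X\cap{\downarrow}t$ with values $h$. This is allowed by (2).

The induction hypothesis applies to each capped slice of $X$. By Lemma 3, every slice $U$ of $X$ therefore satisfies
$$\sum_{t\in U}a_t^Xh_t\ge|h(U)|-H_X,\qquad\text{where }H_X=72\,\theta^{-2i}\Lambda^{\ell-i+1}m^\gamma\ge1.\tag{5}$$

**Phases.** For $t\in X$, define its *phase* $\phi_X(t)$ recursively. Let $j$ be the largest phase among the strict predecessors of $t$ in $X$, with $j=0$ if there are none. Set $\phi_X(t)=j+1$ if
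$$\{s\in X:s\prec t,\ \phi_X(s)=j\}$$
has a slice $U$ with $|h(U)|\ge6H_X$. Otherwise set $\phi_X(t)=j$.

This map is local and order-preserving. As in (1), it has two properties:

- **(P1)** A capped slice $Z$ of $X$ within one phase has $|h(Z)|\le7H_X$. To see this, remove its greatest element, which contributes at most $1$.
- **(P2)** If $0\le j<\phi_X(t)$, then phase $j$ contains a slice $U\subseteq{\downarrow}t$ with $|h(U)|\ge6H_X$.

**The bet.** For $t\in F_m$, set
$$z_t=\eta_m\Delta_m\kappa_t+\sum_{X\ni t}\frac{\pi_X2^{\phi_X(t)}}{H_X}\,a_t^X.\tag{6}$$
The first term is a rounded form of delayed dual averaging on the class $F_m$. The second follows the learner of each cell, doubling the stake at each new phase.

### 4.2 Bounding the Earnings of the Bettor

Let $\lambda_X=7+\log(1/\pi_X)$, which is an integer. We say that $h$ is *calm* on $P$ if $\phi_X(t)\le\lambda_X$ for all cells $X$ and all $t\in X$.

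The next lemma shows that calm values have very small sums on thin slices. This is what prevents a loss of a power of $k$ at each step of the induction.

**Lemma 7.** *There is an absolute constant $C_1$, independent of $C_*$, such that if $h$ is calm, then every slice $U$ of every cell of scale $m$ satisfies*
$$|h(U)|\le C_1\Lambda^\ell\sigma_m\,\omega(U)^6.$$

**Proof.** Let $b$ be the least number such that $|h(U)|\le b\,\sigma_m\omega(U)^6$ for all cells and all their slices, where $m$ is the scale of the cell. We may assume $b>0$.

*Step 1: A bound within each cell.* Let $U$ be a slice of a cell $X$ of level $i$ and scale $m$. It meets at most $\lambda_X+1\le18iL_m$ phases. Apply Lemma 3 to its intersection with each phase. This partitions $U$ into capped slices $Z$ with
$$\sum_Z\omega(Z)^3\le C\,iL_m\,\omega(U)^3.$$
Each $|h(Z)|$ is at most $7H_X$ by (P1), and at most $b\sigma_m\omega(Z)^6$ by the definition of $b$. Take the geometric mean of these two bounds and sum over $Z$ to obtain
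$$|h(U)|\le C\sqrt{b\beta_i}\;\sigma_m\,\omega(U)^3,\qquad\text{where }\beta_i=i^2\theta^{-2i}\Lambda^{\ell-i+1}.\tag{7}$$

*Step 2: Choosing the right level.* Now let $X$ and a nonempty slice $U$ attain $b$. Let $i'$ be the least integer $i'\ge i$ with $\omega(U)>\theta^{2i'+2}$. We claim that
$$|h(U)|\le C\sqrt{b\beta_{i'}}\;\sigma_m.\tag{8}$$
If $i'=i$, this follows from (7).

Otherwise $\theta^\ell\le\omega(U)\le\theta^{2i'}$. Hence $i'\le\ell/2$, and the blocks of $\mathrm{Split}(X,m,\theta^{i'})$ are cells. By parts 1 and 2 of Proposition 5, the intersection of $U$ with class $m'$ of that split divides into slices $Z$ of cells of level $i'$ and scale $m'$, with $\sum_Z\omega(Z)^3\le1800$. Applying (7) to each $Z$ and summing with (4) proves (8).

Since $|h(U)|\ge b\sigma_m\theta^{12i'+12}$, inequality (8) gives
$$b\le C\beta_{i'}\theta^{-24i'}\le C\Lambda^{\ell+1}\left(\frac{4\theta^{-26}}{\Lambda}\right)^{i'}\le4C\theta^{-26}\Lambda^\ell.$$
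Here we used $i'^2\le4^{i'}$, $i'\ge1$, and $\Lambda\ge4\theta^{-26}$. ∎

**Proposition 8.** *If $h$ is calm on a nonempty $P$, then*
$$\sum_{t\in P}z_th_t\ \ge\ \frac12\sum_m\eta_m\,h(F_m)^2+\max_{X,\ t\in X}\pi_X2^{\phi_X(t)}-53.$$

**Proof.** We treat the two terms of (6) separately.

*The dual averaging term.* Fix $m$ and omit it from the notation. Each block consists of three cells, so Lemma 7 gives $|h(Z)|\le3B\,\omega(Z)^3$ for every slice $Z$ of a block.

Let $V_j=h(X_1\cup\dots\cup X_j)$, with $V_0=0$, and let $t\in X_j$. The difference $V_{j-1}-v_t$ is the sum of $h$ over $X_{j-1}\setminus{\downarrow}t$ and over the narrow slice in part 3 of Proposition 5. By part 1 of that proposition,
$$|V_{j-1}-v_t|\le3B+5400B\le\Delta.$$
Thus the values of $\kappa_t$ on $X_j$ lie among three consecutive integers, and so $\kappa_t$ is constant on each of the three cells of $X_j$. Moreover, $|\Delta\kappa_t-V_{j-1}|\le2\Delta$. It follows that
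$$\sum_{t\in X_j}\Delta\kappa_th_t\ \ge\ V_{j-1}h(X_j)-6\Delta B\ \ge\ \tfrac12(V_j^2-V_{j-1}^2)-\Delta^2.$$
There are at most $25n/m$ blocks. Summing over them and multiplying by $\eta_m$ shows that this term earns at least $\frac12\eta_mh(F_m)^2-25/L_m^2$ on $F_m$. Finally, $\sum_m25/L_m^2\le50$.

*The cell terms.* Let $J$ be the largest phase in a nonempty cell $X$. For $j<J$, take the slice $U$ given by (P2). Phase $j$ divides into three slices: $U$, the remaining elements below some element of $U$, and the rest. By (5), the sum of $a_t^Xh_t$ over this phase is at least $6H_X-3H_X$. Over phase $J$ it is at least $-H_X$. The cell therefore earns at least
$$\pi_X\Big(3\sum_{j<J}2^j-2^J\Big)=\pi_X(2^{J+1}-3).$$
Summing over cells and using $\sum_X\pi_X\le1$ completes the proof. ∎

### 4.3 From Betting to Learning

**Proof of Theorem 6.** The rule $\mathcal A_{\ell,n}$ runs two copies of the bettor, on auxiliary values $h^+$ and $h^-$. Given their bets $z_t^\pm$, let $p_t^\pm=\max\{z_t^\pm,0\}$ and play
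$$a_t=\frac{p_t^+-p_t^-}{p_t^++p_t^-},$$
with $a_t=0$ if the denominator vanishes. Once $g_t$ is known, set
$$r_t^\pm=\tfrac12g_t(\pm1-a_t),\qquad h_t^\pm=\begin{cases}r_t^\pm&\text{if }z_t^\pm\ge0,\\1&\text{otherwise.}\end{cases}$$
The rule is local, since round $t$ can recompute $h_s^\pm$ for all $s\prec t$. We have $h_t^\pm\in[-1,1]$ and $h_t^\pm\ge r_t^\pm$. Moreover, the two bettors never make a joint profit:
$$z_t^+h_t^++z_t^-h_t^-\le p_t^+r_t^++p_t^-r_t^-=0.\tag{9}$$

*Both copies are calm.* Suppose that $\phi_X(t)\ge\lambda_X$ for some cell of either copy, and take a minimal such $t$. A phase exceeds those of its predecessors by at most one. Hence both $h^+$ and $h^-$ are calm on ${\downarrow}t$, and $\pi_X2^{\phi_X(t)}=128$. By Proposition 8, applied to ${\downarrow}t$, the bettors jointly earn at least $128-106>0$ there. This contradicts (9).

*Down-sets.* Let $h$ be either $h^+$ or $h^-$, and let $D$ be a down-set of $P$. Proposition 8 applied to $D$, together with (9), gives $\eta_mh(F_m\cap D)^2\le212$. Therefore
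$$|h(D)|\le C\sum_m\Delta_mL_m\sqrt{n/m}\le C\Lambda^\ell n^\gamma\sum_{j\ge0}2^{-\varepsilon j}(1+j)^3\le C\varepsilon^{-4}\Lambda^\ell n^\gamma.\tag{10}$$

*Slices.* Let $U$ be a slice of $P$. If $\omega(U)>\theta^2$, write $U$ as the difference of two nested down-sets and use (10). If $\omega(U)\le\theta^2$, then Proposition 5, Lemma 7, and (4) give
$$|h(U)|\le\sum_m5400B_m\,\omega(U)^2\le C\Lambda^\ell n^\gamma\omega(U)^2.$$
In both cases,
$$|g(U)|-\sum_{t\in U}a_tg_t=2\max_\pm r^\pm(U)\le2\max_\pm h^\pm(U)\le C_2\,\varepsilon^{-4}\Lambda^\ell n^\gamma\omega(U)^2,$$
where $C_2$ is absolute and independent of $C_*$. Taking $C_*=\max\{C_2,4\theta^{-26}\}$ closes the induction. ∎

## 5. Adaptation to Unknown Concurrency and General Domains

It remains to handle constraints, remove the knowledge of $\ell$ and $n$, and pass to higher dimensions. We use standard reductions and check that they can be carried out locally.

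**Proof of Theorem 1.** By translation and scaling, assume $x_0=0$ and $R=G=1$.

*Constraints.* We use the reduction of Cutkosky and Orabona (2018), in the form of Cutkosky (2020). Given a proposal $y_t\in\mathbb R^d$, defined below, play $x_t=\Pi_{\mathcal X}(y_t)$. Let $\zeta_t$ be the unit vector along $y_t-x_t$, or $0$ if $y_t=x_t$, and put
$$\tilde g_t=g_t-\min\{0,\langle g_t,\zeta_t\rangle\}\,\zeta_t.$$
Then $\|\tilde g_t\|\le1$, and $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle$ for all $u\in\mathcal X$. This is immediate if $\langle g_t,\zeta_t\rangle\ge0$. Otherwise it follows from $\tilde g_t\perp\zeta_t$ and $\langle\zeta_t,x_t-u\rangle\ge0$.

*Unknown parameters.* Assign round $t$ to the group $P_{\ell,n}$, where $\ell\ge0$ is the least integer with $\mathrm{wd}({\downarrow}t)\le k_\ell$ and $n$ is the least power of two with $|{\downarrow}t|\le n$. Round $t$ will run $\mathcal A_{\ell,n}$ on $P_{\ell,n}\cap{\downarrow}t$, with the parameter that attains
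$$\rho_{\ell,n}=\min_{0<\varepsilon'\le1/2}\,(C_*\varepsilon'^{-4})^{\ell+1}n^{1/2+\varepsilon'}.$$
A group has at most $w$ maximal elements, so it divides into at most $w$ capped slices. It therefore has at most $wn$ elements. By (3), the scalar regret on the whole group is at most $w\rho_{\ell,n}$.

*Dimension.* Let $\xi$ be a standard Gaussian vector, and let $c_n=\sqrt{2\ln(2n)}$. For $t\in U=P_{\ell,n}$, let $a_t^\xi$ be the output of the scalar rule on the values $\langle\xi,\tilde g_s\rangle/c_n$, clipped to $[-1,1]$. This is a bounded Borel function of $\xi$. Propose
$$y_t=-\sqrt{\pi/2}\;\mathbb E[a_t^\xi\,\xi].$$
The resulting policy is deterministic. It is coordination-free, since each round can recompute $y_s$ and $\tilde g_s$ for all its predecessors.

We have $\mathbb E|\langle\xi,v\rangle|=\sqrt{2/\pi}\,\|v\|$ and $\mathbb E(|\langle\xi,\tilde g_t\rangle|-c_n)_+\le e^{-c_n^2/2}=1/(2n)$. Hence
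$$\sum_{t\in U}\langle\tilde g_t,y_t\rangle+\|\tilde g(U)\|=\sqrt{\tfrac\pi2}\;\mathbb E\Big[|\langle\xi,\tilde g(U)\rangle|-\sum_{t\in U}a_t^\xi\langle\xi,\tilde g_t\rangle\Big]\le\sqrt{\tfrac\pi2}\;w\,(c_n\rho_{\ell,n}+1).$$
By convexity, the left-hand side bounds the regret on $U$ against every $u\in\mathcal X$ with $\|u\|\le1$.

*Summing over groups.* Fix $\varepsilon\in(0,1/2]$. Bound $\rho_{\ell,n}$ by taking $\varepsilon'=\varepsilon/2$, and use $c_n\le C\varepsilon^{-1/2}n^{\varepsilon/2}$. A nonempty group has $n<2T$ and $\ell+1\le2\log(2w)$. The sums over $n$ and $\ell$ are geometric, so
$$\mathrm{Reg}_T(u)\le Cw\,\varepsilon^{-1/2}\,(16C_*\varepsilon^{-4})^{2\log(2w)}\,T^{1/2+\varepsilon}.$$
This is at most $(2w)^{C'\log(1/\varepsilon)}T^{1/2+\varepsilon}$ for an absolute constant $C'$. ∎

**Remark.** For prediction with $d$ experts and losses in $[-1,1]$, place the experts at the leaves of a balanced binary tree. At each internal node, mix the two children using the one-dimensional policy, with half the difference of their losses as the gradient. This gives the bound of Theorem 1 with $RG$ replaced by $\lceil\log d\rceil$.

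## 6. The Necessity of a Polynomial Dependence on Concurrency

The lower bound makes each view equally likely to precede a positive or a negative gradient. It then creates a large imbalance by silently copying one chain.

**Proof of Theorem 2.** Let
$$K=\min\{\lfloor w/3\rfloor,\lfloor\sqrt{T/6}\rfloor\}\ge\tfrac15\min\{w,\sqrt T\}.$$
Consider elements $(i,j,\pm)$, for $0\le i,j<K$, with losses $x\mapsto\pm x$. The strict predecessors of either element at position $(i,j)$ are
$$\{(i',j',+):i'<i,\ j'\le j\}\ \cup\ \{(i',j',-):i'\le i,\ j'<j\}.$$
This defines a partial order.

A *batch* is drawn uniformly from the following $2K$ posets, indexed by a sign and by $b\in\{0,\dots,K-1\}$.

- Type $(+,b)$ contains all elements with $j<b$, together with $K$ mutually incomparable copies of the chain $\{(i,b,+)\}_i$.
- Type $(-,b)$ contains all elements with $i<b$, together with $K$ mutually incomparable copies of the chain $\{(b,j,-)\}_j$.

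Each copy inherits its relations with the uncopied elements. The gradients of a batch sum to $K^2$ for the first type and to $-K^2$ for the second.

A batch occupies $2K$ consecutive windows of $3K$ rounds each, numbered from zero. At most $3K$ of its elements have a given value of $i+j$. Place them in window $i+j$ by a uniformly random injection, independently across windows. The unused rounds have zero loss and form one separate chain.

A batch of type $(+,b)$ is covered by $b$ rows of positive elements, $K$ columns of negative elements, $K$ copies, and the unused chain. Its width is thus at most $3K\le w$, and the other type is symmetric.

Use $N=\lfloor T/(6K^2)\rfloor\ge T/(12K^2)$ independent batches, each of which sees all earlier ones. Any remaining rounds have zero loss and see everything before them.

Condition on the earlier batches and on the policy's randomness. Whenever a copy of $(i,j,\pm)$ occurs, its strict past in the batch is the one displayed above. The restriction of a uniform injection is again uniform. So the law of its view, including time indices, depends only on $(i,j)$, and the same is true of its expected action.

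The expected number of copies of $(i,j,+)$ is
$$\frac{(K-1-j)+K+(K-1-i)}{2K},$$
and the same holds for $(i,j,-)$. The policy's expected loss is therefore zero. By Khintchine's inequality,
$$\mathbb E\max_u\mathrm{Reg}_T(u)=\mathbb E\Big|\sum_tg_t\Big|\ge K^2\sqrt{N/2}\ge K\sqrt{T/24}\ge\tfrac1{25}\min\{w\sqrt T,T\}.$$
Some fixed instance attains at least this average. ∎

## 7. Discussion of Related Work

**Online learning with delays.** Weinberger and Ordentlich (2002) and Joulani et al. (2013) handle delays by dispatching rounds to undelayed learners. Quanrud and Khashabi (2015) bound the regret in terms of the total delay, and Ryabchenko et al. (2026) give recent refinements. These single-agent methods can track which feedback is outstanding, which our agents cannot.

**Multi-agent online learning.** Bao et al. (2025) extend the framework of Hsieh et al. (2022) to strongly convex losses, and Qiu et al. (2026) treat unknown delays in decentralized optimization. Both obtain delay-dependent bounds. The speaker in Section 2.2 is similar to the center of the star in the lower bound of Cesa-Bianchi et al. (2020).

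If $M$ persistent agents receive their own feedback immediately, they can achieve $O(\sqrt{MT})$ by ignoring one another. Theorem 1 needs neither persistence nor immediate feedback. It complements the $O(\sqrt{(\nu+1)T})$ bound of delayed dual averaging, which is better when $\nu$ is comparable to $w$.

**Known graphs and chain partitions.** The closest work is that of Gatmiry and Schneider (2024), who determine the two-expert minimax regret of every *known* transitive graph up to constants. Li and Li (2026) study known graphs without transitivity.

If a dispatcher observes the entire past graph, Felsner's (1997) online partition into $\binom{w+1}2$ chains gives regret $O(w\sqrt T)$. That partition uses the assignments of concurrent rounds, which are absent from a view.

**Sources of the techniques.** Our epochs adapt quorum rounds from distributed computing, and the averaging step in Proposition 4 resembles the common-core argument (see Attiya and Welch, 2004). Lemma 3 adapts stable lotteries and their rounding from committee selection (Cheng et al., 2019; Jiang et al., 2020). Slice regret extends the interval regret of Hazan and Seshadhri (2009) to partial orders. The passage between regret and betting in Section 4 draws on Vovk et al. (2005) and Rakhlin and Sridharan (2017).

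## 8. Concluding Remarks

Under causal delivery, agents that see only their own past can learn through arbitrary forks, merges, and partitions. By Theorems 1 and 2, the horizon needed to reach a small constant average regret is at least of order $w^2$ and at most polynomial in $w$.

We have not determined the optimal exponent of $w$, and the one produced by our proof is large. We also do not know whether $\mathrm{poly}(w)\sqrt T$ is achievable. Finally, the policy uses its whole causal history and evaluates a Gaussian integral, and we make no claim about its computational cost. Obtaining similar guarantees with short messages remains open.

## Appendix A. Partitioning into Capped Slices

**Proof of Lemma 3.** Partition $U$ into $k=\mathrm{wd}(U)$ chains. For a chain $c$ and a collection $S$ of elements, let $v_c(S)=\max_{s\in S}|c\cap{\downarrow}s|$, and write $v_c(t)=v_c(\{t\})$.

Fix $j\ge1$ and let $p=2^j$. Suppose that $t$ and the entries of a $p$-tuple $S$ are drawn independently from any one distribution on $U$. By symmetry, $\mathbb P(v_c(t)>v_c(S))\le1/(p+1)$. The minimax theorem for finite games therefore gives a random $p$-tuple $S$ such that
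$$\sum_c\mathbb P\big(v_c(t)>v_c(S)\big)\le k/p\qquad\text{for every }t\in U.$$
Let $\mu_c$ be a median of $v_c(S)$. For every $t$, at most $2k/p$ chains have $v_c(t)>\mu_c$.

Let $S_j$ be the union of $j$ independent copies of $S$. For each chain, $v_c(S_j)<\mu_c$ with probability at most $1/p$. Fix an outcome in which this happens for at most $k/p$ chains. Then $|S_j|\le j2^j$, and for every $t$ the set
$${\downarrow}t\setminus\bigcup_{s\in S_j}{\downarrow}s$$
meets at most $3k/2^j$ chains. In particular, it is empty once $j$ is large.

List the elements of $S_1,S_2,\dots$ in order as $t_1,t_2,\dots$, and set $U_\alpha={\downarrow}t_\alpha\setminus\bigcup_{\alpha'<\alpha}{\downarrow}t_{\alpha'}$. The nonempty sets $U_\alpha$ are capped slices, and they partition $U$. Those that come from $S_j$ have width at most $6k/2^j$. This is trivial for $j=1$ and follows from the property of $S_{j-1}$ otherwise. Hence
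$$\sum_\alpha\mathrm{wd}(U_\alpha)^2\le\sum_{j\ge1}j2^j\cdot\frac{36k^2}{4^j}=72k^2.\qquad∎$$

## References

- H. Attiya and J. Welch. *Distributed Computing: Fundamentals, Simulations, and Advanced Topics*. 2nd edition, Wiley, 2004.
- L. Bao, T. Wei, and Y. Wan. Revisiting multi-agent asynchronous online optimization with delays: the strongly convex case. arXiv:2503.10013, 2025.
- N. Cesa-Bianchi, T. Cesari, and C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. *ALT*, 2020.
- Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *EC*, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- S. Felsner. On-line chain partitions of orders. *Theoretical Computer Science*, 175, 1997.
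- K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. arXiv:2407.00571, 2024.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *JMLR*, 23, 2022.
- Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.
- P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- S. Li and J. Li. The direction of feedback can determine online learnability. arXiv:2612.33697, 2026.
- H. Qiu, M. Zhang, and J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.
- K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
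- A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
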